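\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{enumitem}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HH}{\mathcal{H}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\OO}{\mathcal{O}(\mathcal{H})}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\BH}{\mathbf{B}_{\mathcal{H}}}
\newcommand{\SH}{\mathbf{S}_{\mathcal{H}}}
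\newcommand{\Ks}{K_{\star}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dist}{\operatorname{d}}
\newcommand{\Pro}{\operatorname{P}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\innp}[1]{\langle#1\rangle}

\begin{document}

\title{\sffamily On generic angles between convex cones in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two minimal angles are attached to a pair of closed convex cones: the angle between the cones themselves, and the angle between the polar cone of the first and the dual cone of the second. By work of Bauschke, Ouyang and Wang, at most one of them is positive unless both cones are linear subspaces.

We ask whether an arbitrarily small rotation of one cone can always make one of the two angles positive, and we prove that the answer is yes precisely when the Hilbert space is separable. In a separable space, two cones in generic position therefore behave as if they were finite-dimensional: their difference is closed, their minimal angle is attained, and the theorem of the alternative holds. In contrast, every nonseparable Hilbert space contains an explicit pair of cones whose two angles vanish under every rotation, and for which all these properties fail generically. As applications, we determine the Hilbert spaces to which the theorem of Borwein and Moors on closed linear images of cones extends, and we obtain generic linear convergence of cyclic projections.
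\end{abstract}

\section{Introduction}\label{sec:intro}

Our standing assumption is that
\begin{equation*}
\boxed{\text{$\HH$ is a nonzero real Hilbert space, not necessarily separable.}}
\end{equation*}
Its inner product and norm are written $\innp{\cdot,\cdot}$ and $\norm{\cdot}$. The word \emph{cone} always means a nonempty closed convex cone.

Deutsch and Hundal \cite{DH2006} carried the angles of Dixmier \cite{Dixmier} and Friedrichs \cite{Friedrichs} over from subspaces to convex sets. We write $c_0(K,L)$ and $c(K,L)$ for the cosines of the resulting minimal angle and angle between cones $K$ and $L$. Bauschke, Ouyang and Wang \cite{BOW1} proved that if $K$ or $L$ lies in a finite-dimensional subspace, then the minimal angle is attained at a pair of principal vectors, and $c(K,L)<1$. If moreover $K\cap L=\{0\}$, then $c_0(K,L)<1$ and $K-L$ is closed, and for nonlinear $K$ one has the alternative $K^\ominus\cap L^\oplus\neq\{0\}$. They deduced that $c_0(K,L)<1$ and $c_0(K^\ominus,L^\oplus)<1$ exclude each other for nonlinear $K$. Their sequel \cite{BOW2} studies these two numbers further.

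The possibility left over is that both minimal angles are zero. It occurs whenever one of the above conclusions fails (see Lemma~\ref{lem:wellposed}), so it is natural to ask whether it is only an accident of position:
\begin{quote}
\emph{Can one of the two minimal angles always be made positive by a small rotation of $L$?}
\end{quote}
In Euclidean space this is so, because almost no rotation makes two cones touch \cite[Section~6.5]{SW}. For two linear subspaces of any Hilbert space, it follows from the polar decomposition (see Remark~\ref{rem:subspaces}). In conic optimization, the two angles measure the distance to ill-posedness introduced by Renegar \cite{Renegar}; see \cite{AL,PR}. In that language, we are asking whether the ill-posed instances are nowhere dense. The closest results that we know are due to Borwein and Moors \cite{BM1,BM2} and to Dinh and Pham \cite{DP}, who showed that a generic linear image of a cone, respectively of a closed convex set, in Euclidean space is closed. For infinite-dimensional cones, the question does not seem to have been considered. We answer it as follows.
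\begin{enumerate}
\item[\textbf{R1:}] If one of $K$, $L$, $K^\ominus$, $L^\ominus$ is separable, then one of the two minimal angles is positive for a set of rotations that is open and dense in the operator norm (Theorem~\ref{thm:dense}). Moreover, principal vectors exist for a generic rotation (Corollary~\ref{cor:principal}).
\item[\textbf{R2:}] Every nonseparable Hilbert space contains a cone $\Ks$ such that both $\Ks$ and $\Ks^\ominus$ have zero minimal angle with every nonseparable closed subspace. Both angles also vanish when $\Ks$ is paired with any rotated copy of itself (Theorem~\ref{thm:nonsep}). Consequently, the generic validity of each of several conclusions of \cite{BOW1} is equivalent to the separability of $\HH$ (Theorem~\ref{thm:char}).
\item[\textbf{R3:}] The Borwein--Moors theorem holds for bounded operators from a Hilbert space $\XX$ to a Hilbert space $\YY$ if and only if $\YY$ is separable or $\dim\XX<\dim\YY$ (Theorem~\ref{thm:images}). In a separable space, cyclic projections onto finitely many generically rotated cones converge linearly (Theorem~\ref{thm:cyclic}).
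\end{enumerate}

Section~\ref{sec:prelim} gathers the tools. We prove R1 in Section~\ref{sec:separable} and R2 in Section~\ref{sec:nonseparable}. Section~\ref{sec:applications} contains R3 and a summary.

A few conventions are needed. The closed unit ball and the unit sphere are $\BH$ and $\SH$. For a cone $K$, we set $K^\ominus:=\{u : \sup\innp{K,u}\le 0\}$ and $K^\oplus:=-K^\ominus$. The projector onto a closed convex set $C$ and the distance to $C$ are $\Pro_C$ and $\dist_C$. Dimension means Hilbert dimension. The group $\OO$ of surjective linear isometries of $\HH$, which we call \emph{rotations}, carries the operator norm metric and is complete. Note that $(UL)^\oplus=UL^\oplus$ for $U\in\OO$. A property holds for a \emph{generic} element of a complete metric space, or of an open subset of one, if it holds outside a meager set. Our remaining terminology is that of \cite{BC}.

\section{Preliminaries}\label{sec:prelim}

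\subsection*{Cones and distance functions}

\begin{fact}\label{fact:moreau}
{\rm\cite[Theorem~6.30]{BC}, \cite[Theorems~4.5 and 4.6]{Deutsch}}
Let $K,K_1,\dots,K_m$ be cones in $\HH$. Then every $x\in\HH$ is the orthogonal sum of $\Pro_Kx$ and $\Pro_{K^\ominus}x$. Furthermore, $K^{\ominus\ominus}=K$ and $(\bigcap_i K_i)^\ominus=\overline{\sum_i K_i^\ominus}$.
\end{fact}

In particular, $\dist_K(x)=\norm{\Pro_{K^\ominus}x}=\max\innp{x,K^\ominus\cap\BH}$, so $\dist_K$ is sublinear and $1$-Lipschitz. Splitting $x$ as in Fact~\ref{fact:moreau} also gives
\begin{equation}\label{eq:basic}
(\forall x\in\HH)(\forall b\in\HH)\quad \innp{x,b}\le\norm{x}\dist_{K^\ominus}(b)+\norm{b}\dist_K(x).
\end{equation}

\begin{lemma}\label{lem:regular}
Let $C_1,\dots,C_m$ be cones with intersection $C$, and let $\eta>0$. Suppose that one of the following holds:
\begin{enumerate}
\item[\textup{(P)}] $\sum_i\dist_{C_i}(x)\ge\eta\norm{x}$ for every $x\in\HH$.
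\item[\textup{(D)}] $\norm{\sum_iu_i}\ge\eta\max_i\norm{u_i}$ whenever $u_i\in C_i^\ominus$ for every $i$.
\end{enumerate}
Then $\eta\dist_C\le\sum_i\dist_{C_i}$.
\end{lemma}

\begin{proof}
Under (P), use $\dist_C(x)\le\norm{x}$. Under (D), inequality \eqref{eq:basic} yields $\eta\innp{x,w}\le\norm{w}\sum_i\dist_{C_i}(x)$ for all $w\in\sum_iC_i^\ominus$, and hence for all $w\in C^\ominus$. Take $w=\Pro_{C^\ominus}x$.
\end{proof}

\subsection*{Angles and well-posed pairs}

\begin{definition}
(See \cite{DH2006,BOW1}.) For cones $K$ and $L$, set
\begin{align*}
c_0(K,L)&:=\sup\{\innp{x,y} : x\in K\cap\BH,\ y\in L\cap\BH\},\\
c(K,L)&:=c_0\big(K\cap(K\cap L)^\ominus,\ L\cap(K\cap L)^\ominus\big),
\end{align*}
and $s_0(K,L):=\sqrt{1-c_0(K,L)^2}$. A pair $(x,y)$ attaining the first supremum is a pair of \emph{principal vectors}.
\end{definition}

\begin{lemma}\label{lem:sine}
Let $K$ and $L$ be cones, and set $s:=s_0(K,L)$. Then:
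\begin{enumerate}
\item\label{sine:inf} $c_0(K,L)=\sup_{y\in L\cap\BH}\norm{\Pro_Ky}$. If $L\ne\{0\}$, then $s=\inf_{y\in L\cap\SH}\dist_K(y)$.
\item\label{sine:max} $\norm{x-y}\ge s\max\{\norm{x},\norm{y}\}$ for all $x\in K$ and $y\in L$.
\item\label{sine:sum} $s\norm{x}\le2(\dist_K(x)+\dist_L(x))$ for all $x\in\HH$.
\item\label{sine:lip} The function $U\mapsto c_0(K,UL)$ is $1$-Lipschitz on $\OO$.
\end{enumerate}
\end{lemma}

\begin{proof}
Item \ref{sine:inf} follows from Fact~\ref{fact:moreau}, and \ref{sine:max} from \ref{sine:inf} and the symmetry of $c_0$. For \ref{sine:sum}, combine $\norm{x}\le\dist_L(x)+\norm{\Pro_Lx}$ with $s\norm{\Pro_Lx}\le\dist_K(\Pro_Lx)\le\dist_K(x)+\dist_L(x)$. Item \ref{sine:lip} is clear from the definition.
\end{proof}

\begin{fact}\label{fact:bow}
Let $K$ and $L$ be cones in $\HH$.
\begin{enumerate}
\item\label{bow:cap} {\rm\cite[Lemma~4.1]{BOW1}} If $K\cap L\ne\{0\}$, then $c_0(K,L)=1$; otherwise, $c(K,L)=c_0(K,L)$.
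\item\label{bow:closed} {\rm\cite[Theorem~4.7]{BOW1}} If $c_0(K,L)<1$, then $K-L$ is closed.
\item\label{bow:onto} {\rm\cite[Lemma~4.1 and Corollary~4.2]{BOW1}} $c_0(K^\ominus,L^\oplus)<1$ if and only if $K-L=\HH$.
\item\label{bow:linear} {\rm\cite[Lemma~4.1]{BOW2}} If $K\cap L=\{0\}$ and $K-L=\HH$, then $K$ and $L$ are linear subspaces.
\end{enumerate}
\end{fact}

\begin{definition}
The \emph{dual pair} of a pair of cones $(K,L)$ is $(K^\ominus,L^\oplus)$. We call $(K,L)$ \emph{well-posed} if $c_0(K,L)<1$ or $c_0(K^\ominus,L^\oplus)<1$, and we set
\[
\WW(K,L):=\{U\in\OO : (K,UL)\text{ is well-posed}\}.
\]
\end{definition}

The dual of the dual pair is $(K,L)$, so $\WW(K,L)=\WW(K^\ominus,L^\oplus)$. This set is open by Lemma~\ref{lem:sine}\ref{sine:lip}.

\begin{lemma}\label{lem:wellposed}
Let $(K,L)$ be well-posed. Then:
\begin{enumerate}
\item\label{wp:closed} $K-L$ is closed and $c(K,L)<1$.
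\item\label{wp:cap} $K\cap L=\{0\}$ if and only if $c_0(K,L)<1$.
\item\label{wp:alt} If $K$ and $L$ are not both linear, then exactly one of $c_0(K,L)$ and $c_0(K^\ominus,L^\oplus)$ is less than $1$, and exactly one of $K\cap L$ and $K^\ominus\cap L^\oplus$ equals $\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{wp:closed}: Closedness follows from Fact~\ref{fact:bow}\ref{bow:closed}\&\ref{bow:onto}. By Lemma~\ref{lem:sine}\ref{sine:max}\&\ref{sine:sum}, the cones $K,L$ satisfy (P) or (D) for some $\eta>0$. Hence every $y\in L\cap(K\cap L)^\ominus$ satisfies $\dist_K(y)\ge\eta\dist_{K\cap L}(y)=\eta\norm{y}$, and so $c(K,L)<1$.

\ref{wp:cap}: Suppose that $K\cap L=\{0\}$ and $c_0(K^\ominus,L^\oplus)<1$. Then $K^\ominus-L^\oplus$ is dense by Fact~\ref{fact:moreau} and closed by Fact~\ref{fact:bow}\ref{bow:closed}. Fact~\ref{fact:bow}\ref{bow:onto}, applied to the dual pair, gives $c_0(K,L)<1$. The converse is Fact~\ref{fact:bow}\ref{bow:cap}.

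\ref{wp:alt}: If both cosines were less than $1$, then $K\cap L=\{0\}$ and $K-L=\HH$, contrary to Fact~\ref{fact:bow}\ref{bow:linear}. Now apply \ref{wp:cap} to $(K,L)$ and to its dual pair.
\end{proof}

These properties can fail in every infinite-dimensional space.

\begin{example}\label{ex:bad}
Take closed subspaces $M$ and $N$ such that $M\cap N=\{0\}$ and $M+N$ is dense but not closed. Pick $v\notin M+N$ and set $K:=M+\mathbb{R}_+v$. Then $K$ is a nonlinear cone, $K\cap N=\{0\}$, and $K-N$ is dense but misses $-v$. Hence $K^\ominus\cap N^\oplus=\{0\}$, the set $K-N$ is not closed, and $c(K,N)=c_0(K,N)=1$. There are no principal vectors, since they would form a common unit vector of $K$ and $N$.
\end{example}

\subsection*{Small rotations}

We use two kinds of rotations. First, let $R$ turn a two-dimensional subspace $E$ through an angle $t\in[0,\pi]$ and fix $E^\perp$. Then $\norm{Rx-x}=2\sin(t/2)\norm{\Pro_Ex}$. Thus, if $\dim\HH\ge2$, any $u\in\SH$ can be sent to any $v\in\SH$ by a rotation $R$ with $\norm{R-\Id}=\norm{u-v}$. For the metric $\angle(x,y):=\arccos\innp{x,y}=2\arcsin(\norm{x-y}/2)$ on $\SH$, the convexity of $\arcsin$ on $[0,1]$ gives
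\begin{equation}\label{eq:plane}
(\forall x\in\SH)\quad\angle(x,Rx)\le t\norm{\Pro_Ex}.
\end{equation}

Second, let $S$ be a bounded operator with $S^*=-S$, and let $t\ge0$. Then $e^{tS}\in\OO$, and Taylor's formula with integral remainder gives $\norm{e^{tS}-\Id}\le t\norm{S}$ and $\norm{e^{tS}-\Id-tS}\le t^2\norm{S}^2/2$.

\begin{lemma}\label{lem:first}
Let $K$ and $L$ be cones, let $S$ and $t$ be as above, let $y\in L\cap\SH$, and let $b\in\SH$. Then
\[
\dist_K(e^{tS}y)\ge t\innp{Sy,b}-\tfrac12t^2\norm{S}^2-\dist_{K^\ominus}(b)-\dist_{L^\oplus}(b).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:basic}, we have $\innp{y,-b}\le\dist_{L^\oplus}(b)$ and
\[
\dist_K(e^{tS}y)+\dist_{K^\ominus}(b)\ge\innp{e^{tS}y,b}\ge\innp{y,b}+t\innp{Sy,b}-\tfrac12t^2\norm{S}^2.\qedhere
\]
\end{proof}

\section{Angles between cones in generic position}\label{sec:separable}

In this section, $K$ and $L$ are cones in $\HH$, and we use the sublinear, $2$-Lipschitz functions
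\[
p:=\dist_K+\dist_L\qquad\text{and}\qquad q:=\dist_{K^\ominus}+\dist_{L^\oplus}.
\]
Lemma~\ref{lem:first} suggests how to open the angle between $K$ and $L$: every vector at which $p$ is small should be turned towards a vector at which $q$ is small. This is modelled on the familiar way of making a Fredholm operator one-sided invertible by mapping its kernel to its cokernel. Cones have no dimension that decides in which direction this can be done, and the following coarse notion serves as a substitute.

\subsection*{Opening one of the two angles}

\begin{definition}
A closed linear subspace $F$ \emph{controls} $(K,L)$ if
\[
\inf_{x\in\SH}\big(p(x)+\norm{\Pro_Fx}\big)>0.
\]
The pair is \emph{finitely controlled} if $F$ can be chosen finite-dimensional, and \emph{separably controlled} if $F$ can be chosen separable.
\end{definition}

\begin{lemma}\label{lem:control}
The following hold:
\begin{enumerate}
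\item\label{control:sep} If $K$ or $L$ is separable, then $(K,L)$ is separably controlled.
\item\label{control:seq} If $(K,L)$ is not finitely controlled and $\varepsilon>0$, then there is an orthonormal sequence $(w_n)_{n\in\mathbb{N}}$ with $\sum_np(w_n)\le\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{control:sep}: If $F$ is the closed span of $K$ or of $L$, then $p(x)+\norm{\Pro_Fx}\ge\dist_F(x)+\norm{\Pro_Fx}\ge\norm{x}$.

\ref{control:seq}: Let $F$ be a finite-dimensional subspace and let $\delta>0$. If $p\ge\delta\norm{\cdot}$ on $F^\perp$, then $\delta\norm{\Pro_{F^\perp}x}\le p(x)+2\norm{\Pro_Fx}$ for all $x$, so $F$ would control $(K,L)$. Hence $F^\perp$ contains a unit vector $w$ with $p(w)<\delta$. Choose the $w_n$ inductively.
\end{proof}

We first treat the case in which the dual pair supplies infinitely many directions. Only their nonnegative combinations are usable, so we spend two directions on each coordinate, one for each sign.

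\begin{proposition}\label{prop:infinite}
Suppose that $(K,L)$ is separably controlled and that $(K^\ominus,L^\oplus)$ is not finitely controlled. Then there are rotations $U$ arbitrarily close to $\Id$ with $c_0(K,UL)<1$.
\end{proposition}

\begin{proof}
Take a closed subspace $F$ with an orthonormal basis $(f_n)_{n\in I}$, where $I\subseteq\mathbb{N}$, and $\eta\in\left]0,1\right]$ such that
\begin{equation}\label{eq:control}
(\forall x\in\SH)\quad p(x)+\norm{\Pro_Fx}\ge4\eta.
\end{equation}
Fix $t\in\left]0,\eta/4\right]$ and set $\varepsilon:=t\eta/4$.

\emph{Step~1: the rotation.} By Lemma~\ref{lem:control}\ref{control:seq} for the dual pair, there is an orthonormal sequence $u_0,v_0,u_1,v_1,\dots$ with $\sum_n(q(u_n)+q(v_n))\le\varepsilon$. Let $E$ be its closed span, and let $Q$ be the cone of vectors in $E$ whose coordinates in this basis are nonnegative. Since $q$ is sublinear and continuous,
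\begin{equation}\label{eq:Q}
(\forall b\in Q)\quad q(b)\le\varepsilon\norm{b}.
\end{equation}
Define
\[
Tx:=\sum_{n\in I}\innp{\Pro_{E^\perp}x,f_n}(u_n-v_n)\qquad\text{and}\qquad S:=T-T^*.
\]
Then $T=\Pro_ET\Pro_{E^\perp}$ and $\norm{T}\le\sqrt2$. Hence $\Pro_ES=T$ and $\norm{S}\le\sqrt2$. The projector $\Pro_Q$ keeps exactly the positive coordinates along the $u_n$ and $v_n$, so
\begin{equation}\label{eq:PQ}
(\forall x\in\HH)\quad\norm{\Pro_QSx}=\norm{\Pro_QTx}=\norm{\Pro_F\Pro_{E^\perp}x}.
\end{equation}

\emph{Step~2: the angle.} Let $y\in L\cap\SH$. If $\dist_K(y)\ge\eta$, then $\dist_K(e^{tS}y)\ge\eta-\sqrt2\,t\ge\eta/2$.

Now suppose that $\dist_K(y)<\eta$. By \eqref{eq:basic} and \eqref{eq:Q}, we have $-\varepsilon\le\innp{y,b}\le\eta+\varepsilon$ for every $b\in Q\cap\BH$. Thus $\norm{\Pro_Qy}\le\eta+\varepsilon$ and $\norm{\Pro_Q(-y)}\le\varepsilon$. Because $\Pro_Ey=\Pro_Qy-\Pro_Q(-y)$, it follows that $\norm{\Pro_Ey}\le\eta+2\varepsilon\le2\eta$. On the other hand, $\norm{\Pro_Fy}\ge3\eta$ by \eqref{eq:control}. So \eqref{eq:PQ} gives $\norm{\Pro_QSy}\ge\eta$. Apply Lemma~\ref{lem:first} with $b:=\Pro_QSy/\norm{\Pro_QSy}$, and use \eqref{eq:Q}, to get
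\[
\dist_K(e^{tS}y)\ge t\eta-t^2-\varepsilon\ge t\eta/2.
\]
Altogether, $s_0(K,e^{tS}L)\ge t\eta/2>0$. Finally, $\norm{e^{tS}-\Id}\le\sqrt2\,t$, and $t$ may be as small as we wish.
\end{proof}

In the remaining case, a generator of finite rank suffices.

\begin{proposition}\label{prop:finite}
Suppose that $(K,L)$ and $(K^\ominus,L^\oplus)$ are both finitely controlled. Then there is a bounded operator $S=-S^*$ of finite rank such that $(K,e^{tS}L)$ is well-posed for all sufficiently small $t>0$.
\end{proposition}

\begin{proof}
Set $A:=K\cap L$, $B:=K^\ominus\cap L^\oplus$, $A_0:=A\cap(-A)$ and $B_0:=B\cap(-B)$. For $a\in A$ and $b\in B$, the number $\innp{a,b}$ is both nonpositive and nonnegative, so $A\perp B$. The projector onto a subspace that controls $(K,L)$ is injective on the subspace $A_0$. Hence $A_0$ is finite-dimensional, and likewise so is $B_0$.

The statement is unchanged if we pass to the dual pair. We may therefore assume that $\dim A_0\le\dim B_0$ and that, if these dimensions agree and just one of $A$ and $B$ is linear, then $A$ is the linear one. Fix a linear isometry $J\colon A_0\to B_0$. Fix also a finite-dimensional subspace $F$ and $\eta>0$ with
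\begin{equation}\label{eq:fincontrol}
(\forall x\in\HH)\quad p(x)+\norm{\Pro_Fx}\ge\eta\norm{x}.
\end{equation}

\emph{Step~1:} We construct a bounded operator $T$ of finite rank such that
\begin{equation}\label{eq:T}
\ran T\subseteq\operatorname{span}B\qquad\text{and}\qquad T(A\smallsetminus\{0\})\subseteq B\smallsetminus\{0\}.
\end{equation}
If $A=A_0$, then $T:=J\Pro_{A_0}$ works. Assume that $A\ne A_0$. Then there is a nonzero $g\in B$ orthogonal to $J(A_0)$. Indeed, if $\dim A_0<\dim B_0$, we find $g$ in $B_0$. Otherwise $B\ne B_0$, and we take $g:=b-\Pro_{B_0}b$ for some $b\in B\smallsetminus B_0$.

The set $W:=\{a\in A\cap A_0^\perp : \norm{\Pro_Fa}=1\}$ is bounded by \eqref{eq:fincontrol}, and it is weakly closed because $\dim F<\infty$. So it is weakly compact. For each $a\in W$ we have $-a\notin A$, and hence there is $f_a\in A^\oplus$ with $\innp{a,f_a}>0$. Finitely many of the weakly open sets $\{x : \innp{x,f_a}>0\}$ cover $W$. The sum $f$ of the corresponding vectors $f_a$ lies in $A^\oplus\subseteq A_0^\perp$, and $\innp{\cdot,f}>0$ on $W$. If $a\in A\smallsetminus A_0$, then $a-\Pro_{A_0}a$ is a positive multiple of an element of $W$, by \eqref{eq:fincontrol}, and so $\innp{a,f}>0$. Consequently, $Tx:=J\Pro_{A_0}x+\innp{x,f}g$ satisfies \eqref{eq:T}.

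\emph{Step~2:} Set $S:=T-T^*$. Since $A\perp\ran T$, we have $S=T$ on $A$. Suppose that $c_0(K,e^{t_nS}L)=1$ for a sequence of positive numbers $t_n\to0$. Choose $y_n\in L\cap\SH$ with $\dist_K(e^{t_nS}y_n)\le t_n^2$. Then $p(y_n)\to0$. Along a subsequence, $(y_n)$ converges weakly to some $a$, and $a\in A$ because $p$ is weakly lower semicontinuous. By \eqref{eq:fincontrol}, $\norm{\Pro_Fa}=\lim_n\norm{\Pro_Fy_n}\ge\eta$. So $a\ne0$, and $b:=Sa/\norm{Sa}$ is a well-defined element of $B$. Lemma~\ref{lem:first} gives
\[
t_n^2\ge t_n\innp{Sy_n,b}-\tfrac12t_n^2\norm{S}^2.
\]
Dividing by $t_n$ and passing to the limit, we obtain the contradiction $0\ge\norm{Sa}$.
\end{proof}

\begin{theorem}\label{thm:dense}
Suppose that one of the cones $K$, $L$, $K^\ominus$, $L^\ominus$ is separable. Then $\WW(K,L)$ is open and dense in $\OO$. In other words, for all $U$ in an open dense set,
\[
c_0(K,UL)<1\qquad\text{or}\qquad K-UL=\HH.
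\]
\end{theorem}

\begin{proof}
Openness was noted earlier. The hypothesis is inherited by every pair $(K,UL)$, so it suffices to show that $\Id$ lies in the closure of $\WW(K,L)$. Passing to the dual pair if necessary, we may assume by Lemma~\ref{lem:control}\ref{control:sep} that $(K,L)$ is separably controlled.

\emph{Case~1:} The dual pair is not finitely controlled. Apply Proposition~\ref{prop:infinite}.

\emph{Case~2:} The dual pair is finitely controlled, but $(K,L)$ is not. Apply Proposition~\ref{prop:infinite} to the dual pair.

\emph{Case~3:} Both pairs are finitely controlled. Apply Proposition~\ref{prop:finite}.

The reformulation follows from Fact~\ref{fact:bow}\ref{bow:onto}.
\end{proof}

\subsection*{Existence of principal vectors}

A positive minimal angle need not be attained, even for subspaces. The next result shows that it usually is, in every Hilbert space. The idea of perturbing in favour of an almost optimal pair goes back to Lindenstrauss's work on norm-attaining operators \cite{Lindenstrauss}.

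\begin{proposition}\label{prop:principal}
For a generic $U\in\OO$, if $c_0(K,UL)<1$, then $K$ and $UL$ have a pair of principal vectors.
\end{proposition}

\begin{proof}
If $c_0(K,UL)=0$, then $(0,0)$ is such a pair. So we work in the open set $\mathcal{V}:=\{U : 0<c_0(K,UL)<1\}$. For $U\in\mathcal{V}$ and $\delta>0$, set
\begin{align*}
\theta(U)&:=\arccos c_0(K,UL)=\inf\{\angle(x,Uy) : x\in K\cap\SH,\ y\in L\cap\SH\},\\
Y(U,\delta)&:=\{y\in L\cap\SH : (\exists x\in K\cap\SH)\ \angle(x,Uy)<\theta(U)+\delta\}.
\end{align*}
For $n\ge1$, let $\mathcal{G}_n$ consist of those $U\in\mathcal{V}$ for which there are $\delta>0$ and a finite-dimensional subspace $F$ with $\dist_F\le1/n$ on $Y(U,\delta)$. If $V\in\mathcal{V}$ and $\angle(Uy,Vy)\le\delta/4$ for all $y\in\SH$, then $Y(V,\delta/2)\subseteq Y(U,\delta)$. Hence $\mathcal{G}_n$ is open.

We show that $\mathcal{G}_n$ is dense in $\mathcal{V}$. Let $U\in\mathcal{V}$, and let $t\in\left]0,\theta(U)\right[$ be so small that every rotation within distance $t$ of $U$ lies in $\mathcal{V}$. Set $\delta:=t/(4n^2)$, and choose unit vectors $x_0\in K$ and $y_0\in L$ with $\angle(x_0,Uy_0)<\theta(U)+\delta$. The vectors $x_0$ and $Uy_0$ span a plane $E$. Let $R$ fix $E^\perp$ and turn $E$ through the angle $t$, moving $Uy_0$ towards $x_0$. Then $\norm{RU-U}\le t$ and $\theta(RU)<\theta(U)+\delta-t$. For $y\in Y(RU,\delta)$ and a corresponding $x$, inequality \eqref{eq:plane} gives
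\[
\theta(U)\le\angle(x,RUy)+\angle(RUy,Uy)<\theta(U)+2\delta-t+t\norm{\Pro_EUy}.
\]
Thus $\norm{\Pro_EUy}>1-1/(2n^2)$, which implies $\dist_{U^{-1}E}(y)\le1/n$. So $RU\in\mathcal{G}_n$, and density follows.

Consequently, $\mathcal{V}\smallsetminus\bigcap_n\mathcal{G}_n$ is meager. Let $U\in\bigcap_n\mathcal{G}_n$, and take unit vectors $x_k\in K$ and $y_k\in L$ with $\angle(x_k,Uy_k)\to\theta(U)$. For each $n$, the sequence $(y_k)$ is eventually within $1/n$ of a finite-dimensional subspace, so it is totally bounded. Along a subsequence, $y_k\to y\in L\cap\SH$ in norm and $x_k\to x\in K\cap\BH$ weakly. Then $\innp{x,Uy}=c_0(K,UL)$.
\end{proof}

\begin{corollary}\label{cor:principal}
Under the hypothesis of Theorem~\ref{thm:dense}, the cones $K$ and $UL$ have a pair of principal vectors for a generic $U\in\OO$.
\end{corollary}

\begin{proof}
If $U\in\WW(K,L)$ and $c_0(K,UL)=1$, then $K\cap UL$ contains a unit vector $x$ by Lemma~\ref{lem:wellposed}\ref{wp:cap}, and $(x,x)$ is such a pair. Combine this with Theorem~\ref{thm:dense} and Proposition~\ref{prop:principal}.
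\end{proof}

The positive angle in Theorem~\ref{thm:dense} has no lower bound that is independent of the cones, even if arbitrary rotations are allowed.

\begin{example}\label{ex:nonuniform}
Let $e,e_0,e_1,\dots$ be an orthonormal basis of $\HH$, let $k\ge1$ be an integer, and set $\tau:=k^{-1/4}$ and $K:=\{x : (\forall i\in\mathbb{N})\ \abs{\innp{x,e_i}}\le\tau\innp{x,e}\}$. Then every subspace $M$ of dimension $k+1$ satisfies
\[
s_0(K,M)\le k^{-1/4}\qquad\text{and}\qquad s_0(K^\ominus,M^\perp)\le k^{-1/4}.
\]
\end{example}

\begin{proof}
Let $z$ be an extreme point of the compact convex set $\{x\in M\cap\{e\}^\perp : \sup_i\abs{\innp{x,e_i}}\le1\}$. At least $k$ coordinates of $z$ have modulus $1$. Otherwise some nonzero $w\in M\cap\{e\}^\perp$ would vanish on all such coordinates and, since the coordinates of $z$ tend to $0$, the points $z\pm\delta w$ would lie in the set for small $\delta>0$. So $\norm{z}\ge\sqrt{k}$. Because $z+e/\tau\in K$, we get $s_0(K,M)\le1/(\tau\sqrt k)=\tau$.

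Next, $b_i:=e_i-\tau e$ lies in $K^\ominus$, has norm at least $1$, and satisfies $\dist_{M^\perp}(b_i)\le\norm{\Pro_Me_i}+\tau\to\tau$. This gives the second bound.
\end{proof}

\section{Angles between cones in nonseparable spaces}\label{sec:nonseparable}

We now construct a cone for which no rotation helps. The construction uses nearly orthogonal sets that come close to all large subspaces. This idea is central to the solution of the distortion problem by Odell and Schlumprecht \cite{OS}; nonseparable forms of distortion appear in \cite{HN,LT}. We need no result from that theory. What matters here is that the inner products in \eqref{eq:orth} below decay with the \emph{larger} of the two indices.

\subsection*{A cone close to every nonseparable subspace}

In this subsection, $\HH$ is nonseparable. Fix an orthonormal basis consisting of a vector $e$ and an uncountable family $(e_\gamma)_{\gamma\in\Gamma}$. For $z\in\{e\}^\perp$, the support of $z$ and the quantities $\norm{z}_1$ and $\norm{z}_\infty$ refer to the coordinates $\innp{z,e_\gamma}$. For integers $j\ge1$, set
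\[
a_j:=(j!)^3,\qquad N_j:=(a_j/j)^2\in\mathbb{N},\qquad Z_j:=\big\{z\in\{e\}^\perp : \norm{z}_1\le a_j,\ \norm{z}_\infty\le j/a_j\big\}.
\]

\begin{definition}
Let $\Ks$ be the smallest closed convex cone that contains $\frac1je+Z_j$ for every even $j\ge2$.
\end{definition}

\begin{lemma}\label{lem:star}
The following hold:
\begin{enumerate}
\item\label{star:near} Let $z\in Z_j$. If $j$ is even, then $\dist_{\Ks}(z)\le1/j$. If $j$ is odd, then $\dist_{\Ks^\ominus}(z)\le1/j$ and $\dist_{\Ks^\oplus}(z)\le1/j$.
\item\label{star:strict} $\innp{\cdot,e}>0$ on $\Ks\smallsetminus\{0\}$, and $\innp{\cdot,e}<0$ on $\Ks^\ominus\smallsetminus\{0\}$. In particular, $\Ks$ is not linear.
\end{enumerate}
\end{lemma}

\begin{proof}
If $i<j$, $w\in Z_i$ and $z\in Z_j$, then
\begin{equation}\label{eq:orth}
\abs{\innp{w,z}}\le\norm{w}_1\norm{z}_\infty\le\frac{j\,a_{j-1}}{a_j}=\frac1{j^2}\le\frac1{ij}.
\end{equation}
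Hence $\innp{\frac1ie+w,-\frac1je+z}\le0$ whenever $i\ne j$, $w\in Z_i$ and $z\in Z_j$. It follows that
\[
-\tfrac1je+Z_j\subseteq\Ks^\ominus\quad\text{for every odd }j.
\]
Since $Z_j=-Z_j$, this proves \ref{star:near}. Moreover, $\pm e_\gamma\in Z_1$ and $\pm\frac14e_\gamma\in Z_2$ for all $\gamma$. So $\abs{\innp{x,e_\gamma}}\le\innp{x,e}$ for $x\in\Ks$, and $\abs{\innp{b,e_\gamma}}\le-2\innp{b,e}$ for $b\in\Ks^\ominus$. This proves \ref{star:strict}.
\end{proof}

Uncountability enters through the next lemma.

\begin{lemma}\label{lem:flat}
Let $(u_\alpha)_{\alpha\in I}$ be an uncountable orthonormal family and let $\varepsilon>0$. Then for every sufficiently large $j$ there is a set $\Delta\subseteq I$ with $N_j$ elements such that the unit vector $N_j^{-1/2}\sum_{\alpha\in\Delta}u_\alpha$ lies within distance $\varepsilon$ of $Z_j$.
\end{lemma}

\begin{proof}
By Bessel's inequality, each basis vector is orthogonal to all but countably many $u_\alpha$. Discard the $u_\alpha$ that are not orthogonal to $e$. By Zorn's lemma, the rest contain a maximal subfamily $(u_\alpha)_{\alpha\in I'}$ with pairwise disjoint supports. If $I'$ were countable, then the union of these supports would be countable and would meet the supports of only countably many $u_\alpha$, contrary to maximality. So $I'$ is uncountable.

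For $\alpha\in I'$, let $w_\alpha$ be the restriction of $u_\alpha$ to a finite set of coordinates, chosen so that $\norm{u_\alpha-w_\alpha}\le\varepsilon$. Since $I'$ is uncountable, there is an integer $j_0$ such that $\norm{w_\alpha}_1\le j_0$ for infinitely many $\alpha\in I'$. Given $j\ge j_0$, let $\Delta$ consist of $N_j$ such indices, and set $z:=N_j^{-1/2}\sum_{\alpha\in\Delta}w_\alpha$. The supports are disjoint, so
\[
\norm{z}_\infty\le N_j^{-1/2}=j/a_j\qquad\text{and}\qquad\norm{z}_1\le j_0N_j^{1/2}=j_0a_j/j\le a_j.
\]
Thus $z\in Z_j$. The vectors $u_\alpha-w_\alpha$ are pairwise orthogonal, and therefore $\norm{N_j^{-1/2}\sum_{\alpha\in\Delta}u_\alpha-z}\le\varepsilon$.
\end{proof}

\begin{theorem}\label{thm:nonsep}
Suppose that $\HH$ is nonseparable. Then:
\begin{enumerate}
\item\label{ns:all} $c_0(\Ks,L)=c_0(\Ks^\ominus,L)=1$ for every cone $L$ that contains an uncountable orthonormal set.
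\item\label{ns:empty} Let $L=\Ks$, or let $L$ be a cone such that $L$ and $L^\oplus$ both contain uncountable orthonormal sets. Then $\WW(\Ks,L)=\varnothing$, that is,
\[
(\forall U\in\OO)\quad c_0(\Ks,UL)=c_0(\Ks^\ominus,UL^\oplus)=1.
\]
\end{enumerate}
\end{theorem}

For instance, $L$ in \ref{ns:empty} may be the nonnegative orthant of an orthonormal basis of $\HH$, or any closed subspace of uncountable dimension and codimension.

\begin{proof}
\ref{ns:all}: Let $\varepsilon>0$. By Lemma~\ref{lem:flat}, for every large $j$ there is $y_j\in L\cap\SH$ within distance $\varepsilon$ of $Z_j$. By Lemma~\ref{lem:star}\ref{star:near}, $\dist_{\Ks}(y_j)\le\varepsilon+1/j$ for even $j$, and $\dist_{\Ks^\ominus}(y_j)\le\varepsilon+1/j$ for odd $j$. Now use Lemma~\ref{lem:sine}\ref{sine:inf}.

\ref{ns:empty}: In view of \ref{ns:all}, only $L=\Ks$ needs attention. Let $\varepsilon>0$ and apply Lemma~\ref{lem:flat} to $(Ue_\gamma)_{\gamma\in\Gamma}$. For every large $j$ we obtain a unit vector $z_j=N_j^{-1/2}\sum_{\gamma\in\Delta}e_\gamma$ such that $x_j:=Uz_j$ is within distance $\varepsilon$ of $Z_j$. Note that $z_j\in Z_j$ as well. Lemma~\ref{lem:star}\ref{star:near} gives
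\begin{align*}
\dist_{\Ks}(x_j)+\dist_{U\Ks}(x_j)&\le\varepsilon+2/j\quad\text{for even }j,\\
\dist_{\Ks^\ominus}(x_j)+\dist_{U\Ks^\oplus}(x_j)&\le\varepsilon+2/j\quad\text{for odd }j.
\end{align*}
Both minimal angles are therefore zero, by Lemma~\ref{lem:sine}\ref{sine:sum}.
\end{proof}

\subsection*{A characterization of separability}

For a generic rotation, neither of these zero angles is explained by a common ray. To prove this, we exhaust $\Ks$ and $\Ks^\ominus$ by narrower cones. For a cone $K$, a unit vector $h$ and an integer $n\ge1$, define the cone
\[
K[h,n]:=\{x\in K : \norm{x}\le n\innp{x,h}\}.
\]
Lemma~\ref{lem:star}\ref{star:strict} says that
\begin{equation}\label{eq:exhaust}
\Ks=\bigcup_{n\ge1}\Ks[e,n]\qquad\text{and}\qquad\Ks^\ominus=\bigcup_{n\ge1}\Ks^\ominus[-e,n].
\end{equation}

\begin{lemma}\label{lem:narrow}
Suppose that $\dim\HH\ge2$. Let $K$ and $L$ be cones with $c_0(K^\ominus,L^\oplus)=1$, let $h\in\SH$, and let $n\ge1$. Then there are rotations $R$ arbitrarily close to $\Id$ with $c_0(K[h,n],RL)<1$.
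\end{lemma}

\begin{proof}
Let $0<\delta<1/2$. Choose $u\in L^\oplus\cap\SH$ and $b\in K^\ominus$ with $\norm{u-b}\le\delta$. Set $w:=b-\delta h$. Then $\norm{w-u}\le2\delta$, so $0<\norm{w}\le2$, and $v:=w/\norm{w}$ satisfies $\norm{v-u}\le4\delta$. Take a rotation $R$ with $Ru=v$ and $\norm{R-\Id}\le4\delta$. Then $-v\in(RL)^\ominus$. Hence every unit vector $x\in K[h,n]$ satisfies
\[
\dist_{RL}(x)\ge\innp{x,-v}\ge\frac{\delta\innp{x,h}}{\norm{w}}\ge\frac{\delta}{2n}.\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:genericbad}
Let $\HH$ and $L$ be as in Theorem~\ref{thm:nonsep}\ref{ns:empty}. Then the following hold for a generic $U\in\OO$:
\begin{enumerate}
\item\label{bad:cap} $\Ks\cap UL=\{0\}$ and $\Ks^\ominus\cap UL^\oplus=\{0\}$.
\item\label{bad:closed} $\Ks-UL$ is dense and not closed.
\item\label{bad:principal} $c(\Ks,UL)=1$, and $\Ks$ and $UL$ have no pair of principal vectors.
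\end{enumerate}
\end{proposition}

\begin{proof}
For each $n$, the sets
\[
\{U : c_0(\Ks[e,n],UL)<1\}\qquad\text{and}\qquad\{U : c_0(\Ks^\ominus[-e,n],UL^\oplus)<1\}
\]
are open. They are dense because, by Theorem~\ref{thm:nonsep}\ref{ns:empty}, Lemma~\ref{lem:narrow} applies to every pair $(\Ks,UL)$ and to its dual pair. Let $U$ belong to all these sets. Then \ref{bad:cap} follows from \eqref{eq:exhaust} and Fact~\ref{fact:bow}\ref{bow:cap}. By \ref{bad:cap} and Fact~\ref{fact:moreau}, $\Ks-UL$ is dense. It differs from $\HH$ by Fact~\ref{fact:bow}\ref{bow:onto}, which proves \ref{bad:closed}. Finally, $c(\Ks,UL)=c_0(\Ks,UL)=1$, so principal vectors would form a common unit vector of $\Ks$ and $UL$. This proves \ref{bad:principal}.
\end{proof}

\begin{theorem}\label{thm:char}
The following are equivalent:
\begin{enumerate}
\item\label{char:sep} $\HH$ is separable.
\item\label{char:dense} For all cones $K$ and $L$, the set $\WW(K,L)$ is dense in $\OO$.
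\item\label{char:nonempty} For all cones $K$ and $L$, the set $\WW(K,L)$ is nonempty.
\item\label{char:c} For all cones $K$ and $L$, we have $c(K,UL)<1$ for a generic $U$.
\item For all cones $K$ and $L$, the set $K-UL$ is closed for a generic $U$.
\item For all cones $K$ and $L$, the cones $K$ and $UL$ have a pair of principal vectors for a generic $U$.
\item\label{char:alt} For all cones $K$ and $L$ with $K$ nonlinear, a generic $U$ satisfies $K\cap UL\ne\{0\}$ or $K^\ominus\cap UL^\oplus\ne\{0\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dense}, Lemma~\ref{lem:wellposed} and Corollary~\ref{cor:principal}, item \ref{char:sep} implies all the others. If $\HH$ is nonseparable, take $K=L=\Ks$. Then \ref{char:dense} and \ref{char:nonempty} fail by Theorem~\ref{thm:nonsep}, while \ref{char:c}--\ref{char:alt} fail by Proposition~\ref{prop:genericbad} and Baire's theorem.
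\end{proof}

\begin{remark}\label{rem:subspaces}
Linear subspaces do not detect separability: for closed subspaces $M$ and $N$ of any $\HH$, the set $\WW(M,N)$ is dense. This is a form of the classical density of one-sided invertible operators \cite[Problem~140]{Halmos}. Indeed, $(M,N)$ is well-posed if and only if $T:=\Pro_{M^\perp}|_N\colon N\to M^\perp$ is bounded below or surjective. Write $T=V\abs{T}$, where $V$ or $V^*$ is an isometry. For $\varepsilon>0$, the operator $T+\varepsilon V=V(\abs{T}+\varepsilon\Id)$ is bounded below or surjective. Hence, for small $\varepsilon$, the closed subspace $N_\varepsilon:=\{y+\varepsilon Vy : y\in N\}$ forms a well-posed pair with $M$. Since $\Pro_{N_\varepsilon}\to\Pro_N$ in norm, we have $N_\varepsilon=U_\varepsilon N$ for rotations $U_\varepsilon\to\Id$; see \cite[Section~I.6.8]{Kato}.
\end{remark}

\section{Applications and conclusion}\label{sec:applications}

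Our first application concerns linear images of cones. Borwein and Moors \cite{BM1,BM2} proved that, for a cone $C\subseteq\mathbb{R}^n$, the linear maps $T\colon\mathbb{R}^n\to\mathbb{R}^m$ with $T(C)$ closed contain a dense open set. We determine exactly how far this extends among Hilbert spaces. The space $\mathcal{B}(\XX,\YY)$ of bounded linear operators carries the operator norm.

\begin{theorem}\label{thm:images}
For real Hilbert spaces $\XX$ and $\YY$, the following are equivalent:
\begin{enumerate}
\item\label{im:dim} $\YY$ is separable or $\dim\XX<\dim\YY$.
\item\label{im:open} For every cone $C\subseteq\XX$, the set $T(C)$ is closed for all $T$ in a dense open subset of $\mathcal{B}(\XX,\YY)$.
\item\label{im:generic} For every cone $C\subseteq\XX$, the set $T(C)$ is closed for a generic $T\in\mathcal{B}(\XX,\YY)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{im:dim}$\Rightarrow$\ref{im:open}: Suppose first that $\YY$ is separable. In $\XX\times\YY$, consider the cone $K:=C\times\{0\}$ and the graph $\gra T$, which is the range of $G_T\colon x\mapsto(x,Tx)$. Let $\mathcal{D}$ be the set of those $T$ for which $(K,\gra T)$ is well-posed. Since
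\[
T(C)=\{v\in\YY : (0,-v)\in K-\gra T\},
\]
Lemma~\ref{lem:wellposed}\ref{wp:closed} shows that $T(C)$ is closed for $T\in\mathcal{D}$. The projector $\Pro_{\gra T}=G_T(G_T^*G_T)^{-1}G_T^*$ depends continuously on $T$, so $\mathcal{D}$ is open by Lemma~\ref{lem:sine}\ref{sine:inf}.

For any $T$, the subspace $(\gra T)^\perp=\{(-T^*v,v) : v\in\YY\}$ is separable. Theorem~\ref{thm:dense} thus provides rotations $U_n\to\Id$ such that $(K,U_n\gra T)$ is well-posed. Write $U_nG_Tx=(A_nx,B_nx)$. Then $A_n\to\Id$ and $B_n\to T$. For large $n$ we get $U_n\gra T=\gra(B_nA_n^{-1})$, and $B_nA_n^{-1}\to T$. So $\mathcal{D}$ is dense.

Now suppose that $\YY$ is nonseparable and $\dim\XX<\dim\YY$. For each $T$ there is a linear isometry $V\colon\XX\to(\ran T)^\perp$, and $T+\varepsilon V$ is bounded below for every $\varepsilon>0$. The operators that are bounded below therefore form a dense open set, and they map closed sets to closed sets.

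\ref{im:open}$\Rightarrow$\ref{im:generic}: This is clear.

\ref{im:generic}$\Rightarrow$\ref{im:dim}: Suppose that $\YY$ is nonseparable and $\dim\YY\le\dim\XX$. Let $\Omega$ be the set of surjective operators with nonseparable kernel. It is nonempty because $\XX$ is isometric to $\XX\times\YY$. It is open, because $\Pro_{\ker T}=\Id-T^*(TT^*)^{-1}T$ is continuous on the open set of surjections, and subspaces whose projectors are at distance less than $1$ have equal dimension. Let $C$ be the cone $\Ks$ of the space $\XX$. By Theorem~\ref{thm:nonsep}\ref{ns:all},
\[
(\forall T\in\Omega)\quad c_0(C,\ker T)=1\quad\text{and}\quad c_0\big(C^\ominus,(\ker T)^\perp\big)=1.
\]
The second equality and Fact~\ref{fact:bow}\ref{bow:onto} give $C+\ker T\ne\XX$, so $T(C)\ne\YY$ for all $T\in\Omega$.

For each $n$, the set $\{T\in\Omega : c_0(C^\ominus[-e,n],(\ker T)^\perp)<1\}$ is open. It is also dense in $\Omega$. Indeed, the first equality lets us apply Lemma~\ref{lem:narrow} to the pair $(C^\ominus,(\ker T)^\perp)$, and $(\ker(TR^{-1}))^\perp=R\big((\ker T)^\perp\big)$ for every rotation $R$. By \eqref{eq:exhaust}, a generic $T\in\Omega$ thus satisfies $C^\ominus\cap(\ker T)^\perp=\{0\}$. For such $T$, the set $C+\ker T$ is dense in $\XX$, so $T(C)$ is a dense proper subset of $\YY$. By Baire's theorem, \ref{im:generic} fails.
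\end{proof}

Our second application concerns cyclic projections. Hundal \cite{Hundal} constructed a cone and a hyperplane in $\ell^2$ for which alternating projections do not converge in norm. We show that, in a separable space, such behaviour is confined to a nowhere dense set of positions, whatever the cones are. We use the following consequence of linear regularity.

\begin{fact}\label{fact:cyclic}
{\rm(See \cite[Section~5]{BB} and \cite{DH2008}.)}
Let $C_1,\dots,C_m$ be cones whose intersection $C$ satisfies $\eta\dist_C\le\sum_i\dist_{C_i}$ for some $\eta>0$. Then there is $\rho\in\left]0,1\right[$ such that, for every $x_0\in\HH$, the sequence $x_k:=(\Pro_{C_m}\cdots\Pro_{C_1})^kx_0$ has a limit $\bar x\in C$, and $\norm{x_k-\bar x}\le2\rho^k\dist_C(x_0)$ for all $k$.
\end{fact}

\begin{theorem}\label{thm:cyclic}
Let $K_1,\dots,K_m$ be cones in a separable space $\HH$. For all $(U_1,\dots,U_m)$ in a dense open subset of $\OO^m$, the cones $C_i:=U_iK_i$ satisfy the hypothesis, and hence the conclusion, of Fact~\ref{fact:cyclic}.
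\end{theorem}

\begin{proof}
By Lemma~\ref{lem:regular}, it suffices to show that the tuples for which (P) or (D) holds, for some $\eta>0$, form a dense open set. Changing each $U_i$ by at most $\delta$ lowers the constant in (P) or (D) by at most $m\delta$. So the set is open.

We prove density by induction on $m$. For $m=1$, condition (D) always holds. Let $m\ge2$. After a small perturbation, $C_1,\dots,C_{m-1}$ satisfy (P) or (D). If they satisfy (P), so do $C_1,\dots,C_m$. Suppose that they satisfy (D), and let $C'$ be their intersection. By Theorem~\ref{thm:dense}, a small perturbation of $U_m$ makes $(C',C_m)$ well-posed.

If $c_0(C',C_m)<1$, then (P) follows from Lemma~\ref{lem:sine}\ref{sine:sum} and from Lemma~\ref{lem:regular} applied to $C_1,\dots,C_{m-1}$. Otherwise $s:=s_0((C')^\ominus,C_m^\oplus)>0$. Given $u_i\in C_i^\ominus$, the vector $w:=\sum_{i<m}u_i$ lies in $(C')^\ominus$, and Lemma~\ref{lem:sine}\ref{sine:max} gives $\norm{w+u_m}\ge s\max\{\norm{w},\norm{u_m}\}$. Together with (D) for the first $m-1$ cones, this yields (D) for all $m$ cones.
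\end{proof}

Separability is again necessary. Let $L$ be as in Theorem~\ref{thm:nonsep}\ref{ns:empty}. For every $U$, there are unit vectors $x$ with $\dist_{\Ks}(x)+\dist_{UL}(x)$ arbitrarily small. The nonexpansive map $\Pro_{UL}\Pro_{\Ks}$ moves $x$ by at most this amount, and so
\[
(\forall k\in\mathbb{N})\quad\sup_{x\in\SH}\norm{(\Pro_{UL}\Pro_{\Ks})^kx}=1.
\]
Since $\Ks\cap UL=\{0\}$ for a generic $U$, the conclusion of Fact~\ref{fact:cyclic} fails generically.

To sum up, the finite-dimensionality assumption of \cite{BOW1} can be weakened to separability if a meager set of relative positions is excluded (Theorem~\ref{thm:dense} and Corollary~\ref{cor:principal}). Some positions do have to be excluded (Example~\ref{ex:bad}), and the angle gained admits no universal lower bound (Example~\ref{ex:nonuniform}). Without separability, both minimal angles may vanish in every position (Theorem~\ref{thm:nonsep}), although this never happens for two linear subspaces (Remark~\ref{rem:subspaces}).

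\end{document}
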